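# Class-size Dependence of the Classification Error of Some Discriminative Multi-category Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Some regularized multi-category methods satisfy oracle inequalities in which the number of classes $K$ does not appear. We ask whether their classification error is independent of $K$ as well. For every fixed loss in a family that includes the Weston–Watkins support vector machine and conditional maximum entropy, it is not, however the regularization parameter is chosen. For maximum entropy we determine the worst-case error up to absolute constants, for every prior variance and every margin parameter. With the best prior, the standard method can lose a factor of order $\ln K/\ln\ln K$ against the perceptron, and with two classes and $n$ examples it can lose a factor of order $\ln n/\ln\ln n$ against the support vector machine. A logarithmic margin parameter is necessary and sufficient to remove these factors.

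## 1 Introduction

We consider multi-category classification in the setting of Zhang [14]. Each input $x$ comes with a finite set $\mathbf{GEN}(x)$ of at least two candidate outputs, one of which is the correct output $y$. In parsing or translation this set is exponentially large, so even a factor $\ln|\mathbf{GEN}(x)|$ in a learning bound is comparable to the length of the input.

Each pair $(x,c)$ has a feature vector $\mathbf f_{x,c}$ in a Hilbert space $H$, scaled so that $\|\mathbf f_{x,c}-\mathbf f_{x,c'}\|\le1$ for all $c,c'\in\mathbf{GEN}(x)$. A weight vector $\mathbf w$ predicts the candidate with the largest score $\mathbf w\cdot\mathbf f_{x,c}$. We write $\ell_D(\mathbf w)$ for its probability of error under a distribution $D$. Our results hold however ties are broken.

Given a sample $S$ of $n$ independent examples $(X_i,Y_i)$, the methods of [14] compute

$$\hat{\mathbf w}_C=\arg\min_{\mathbf w\in H}\left[C\sum_{i=1}^nL(\mathbf w,X_i,Y_i)+\frac12\|\mathbf w\|^2\right],\tag{1}$$

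with a convex loss of the form

$$L(\mathbf w,x,y)=\psi\Bigg(\sum_{c\in\mathbf{GEN}(x)\setminus y}\phi\big(\mathbf w\cdot(\mathbf f_{x,y}-\mathbf f_{x,c})\big)\Bigg).\tag{2}$$

The parameter $C>0$ plays the role of the variance of a Gaussian prior. It equals $1/(\lambda n)$ in the notation of [14].

Zhang proved oracle inequalities for two such methods: the support vector machine (SVM) of Weston and Watkins [13], and a version of Gaussian-smoothed maximum entropy [1] with a margin parameter. The class size does not appear in these inequalities. However, their right hand sides contain the loss $L$ of a comparison vector, which grows with the number of candidates. Zhang called this effect over-penalization. He argued that it could harm the SVM, and proposed the maximum entropy formulation as a remedy. Upper bounds alone cannot tell whether either classifier really deteriorates.

To decide this, we need a measure of difficulty that does not count candidates. Let $h(z)=\max(1-z,0)$, and let

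$$\xi(\mathbf u,x,y)=\max_{c\in\mathbf{GEN}(x)\setminus y}h\big(\mathbf u\cdot(\mathbf f_{x,y}-\mathbf f_{x,c})\big)$$

be the hinge loss of Crammer and Singer [3]. Denote by $\mathcal D(K,B,\nu)$ the set of problems (candidate sets, features and distribution) in which $|\mathbf{GEN}(x)|\le K$ and some $\mathbf u$ satisfies

$$\|\mathbf u\|\le B,\qquad \mathbf E\,\xi(\mathbf u,X,Y)\le\nu .$$

The case $\nu=0$ is separability with a margin. Throughout the paper we write

$$\epsilon=B^2/n .$$

These problems can be learned at a class-size independent rate. Suppose the multi-class perceptron [2] makes $k$ mistakes in one pass over $S$. The usual argument gives $k-\sum_i\xi(\mathbf u,X_i,Y_i)\le B\sqrt k\le(B^2+k)/2$. A randomly chosen iterate (cf. [4]) therefore has expected error at most

$$2\nu+\epsilon.\tag{3}$$

For $K=2$, the SVM with $C=1$ satisfies the same bound, by [14, Theorem 2.1].

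Our aim is to find out which methods of the form (1)–(2) match (3), and how far maximum entropy falls short of it.

## 2 Methods with a Fixed Loss Function

Call the pair $(\psi,\phi)$ *regular* if the following conditions hold.

- The function $\phi:\mathbb R\to[0,\infty)$ is continuous and nonincreasing, and is continuously differentiable where it is positive. Moreover $\phi(0)>0$ and $\phi'(0)<0$.
- The function $\psi$ is continuous on $[0,\infty)$ and has a positive derivative on $(0,\infty)$.
- For every $k$, the function $\psi(\phi(z_1)+\dots+\phi(z_k))$ is convex on $\mathbb R^k$.

This covers the three kinds of loss (2) discussed in [14]. They are the Weston–Watkins loss ($\psi(t)=t$, $\phi=h$), the $p$-norm of the hinge losses ($\psi(t)=t^{1/p}$, $\phi=h^p$), and the maximum entropy loss with any fixed margin parameter.

The following theorem shows that no such method has a class-size independent error bound. Its proof is in Appendix B.

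**Theorem 2.1** *Let $(\psi,\phi)$ be regular, $n\ge1$ and $0<\nu\le1$. There are a finite $K$ and a problem $D\in\mathcal D(K,3,\nu)$ such that, with probability at least $1-2e^{-n\nu/2}$ over the sample,*

$$\ell_D(\hat{\mathbf w}_C)\ge1-\nu\qquad\text{for all }C>0 .$$

On the same problem the perceptron has expected error at most $2\nu+9/n$. The conclusion holds along the whole regularization path, so cross-validation does not help.

The proof finds two causes of failure. If the slope of the loss at the origin is unbounded in the number of candidates, one outlier with many candidates outweighs the rest of the sample. This confirms Zhang's concern about the Weston–Watkins method. If the slope is bounded, convexity forces $\phi$ to be positive everywhere. Candidates that are already beaten then keep drawing weight, and enough of them will hide the one candidate that matters. Maximum entropy is of this second kind.

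A loss of the form (2) must therefore change with $K$ if it is to match (3). The next section determines how it must change in the case of maximum entropy.

## 3 The Maximum Entropy Method

From now on, $\hat{\mathbf w}_C$ is the solution of (1) with

$$L(\mathbf w,x,y)=\ln\Bigg(1+\sum_{c\in\mathbf{GEN}(x)\setminus y}e^{\gamma-\mathbf w\cdot(\mathbf f_{x,y}-\mathbf f_{x,c})}\Bigg),\qquad\gamma\ge0.\tag{4}$$

The standard method, multi-category logistic regression, has $\gamma=0$. The formulation in [14] also has a scaling factor $p$. Rescaling $\mathbf w$ reduces it to (4), with $C=p/(\lambda n)$ and with $\gamma$ equal to $p$ times the margin used there.

The error is governed by two quantities:

$$\tau=\min\{C,\ \gamma+\ln(1+C)\},\qquad\Lambda=\gamma+\ln K+\ln(1+C/\epsilon).\tag{5}$$

Informally, $\tau$ is the margin that the method gives to an isolated example with one competitor. The quantity $\Lambda$ is the margin that it seeks for a frequent example with many competitors. The following bounds are proved in Appendix C.

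**Theorem 3.1** *Let $K\ge2$, $B>0$, $\nu\ge0$, $C>0$ and $\gamma\ge0$. For every $D\in\mathcal D(K,B,\nu)$,*

$$\mathbf E_S\,\ell_D(\hat{\mathbf w}_C)\le\frac{6(C\nu+\epsilon\Lambda)}{\tau}\qquad\text{and}\qquad\mathbf E_S\,\ell_D(\hat{\mathbf w}_C)\le4n\nu+\frac{24\,\epsilon\Lambda}{\tau}.$$

To compare this with earlier results, take $\gamma=0$, $C=1$ and $\epsilon\le1$, and put

$$\kappa=\ln(K/\epsilon).$$

The usual approach bounds the error by the expected loss (4) and compares with the vector $\kappa\mathbf u$. With [14, Theorem 3.1] this gives $O(\nu\kappa+\epsilon\kappa^2)$. Bounds based on uniform convergence [7, 12] carry further logarithmic factors. The squared logarithm also appears in the bounds of Schliserman and Koren [9, 10] on the expected loss of gradient descent on separable data. For the classification error of gradient descent with two separable classes, Shamir [11] obtained bounds that are optimal up to logarithmic factors.

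Theorem 3.1 gives $O(\nu+\epsilon\kappa)$, which removes a logarithm from each term. In particular, the coefficient of $\nu$ is an absolute constant, even though the loss over-penalizes. The class size enters only through the estimation term.

The proof combines three known ideas. These are the stability lemma of [14], the detection of leave-one-out errors from dual variables, as in Jaakkola and Haussler [5], and the application of the perceptron argument to derivatives of the logistic loss, as in Ji and Telgarsky [6].

The remaining logarithm cannot be removed, even in ordinary *softmax regression*. By this we mean that $x$ is a vector, $\mathbf{GEN}(x)=\{1,\dots,K\}$, $\mathbf w=(\mathbf w_1,\dots,\mathbf w_K)$, $\mathbf w\cdot\mathbf f_{x,c}=\mathbf w_c\cdot x$, and $\|\mathbf w\|^2=\sum_c\|\mathbf w_c\|^2$. Below, $c_0$ denotes a positive absolute constant. The next theorem is proved in Appendix D.

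**Theorem 3.2** *Let $K\ge2$, $100\le B\le\sqrt n$, $0\le\nu\le1$, $C>0$ and $\gamma\ge0$. Put*

$$\mathcal R=\min\left\{1,\ \nu\min\Big(n,\frac C\tau\Big)+\frac{\epsilon\Lambda}\tau\right\}.$$

*Then*

$$c_0\,\mathcal R\le\sup_{D\in\mathcal D(K,B,\nu)}\mathbf E_S\,\ell_D(\hat{\mathbf w}_C)\le24\,\mathcal R .$$

*The lower bound is attained by a softmax regression problem in which only the labels $1$ and $2$ occur.*

For the standard method on separable data, the worst-case error is thus of order

$$\min\left\{1,\ \frac{B^2}n\cdot\frac{\ln K+\ln(1+Cn/B^2)}{\ln(1+C)}\right\}.$$

With a fixed prior, classes that never occur can increase the number of examples needed in proportion to $\ln K$. The lower bounds of [9, 10] concern the expected surrogate loss, which can be large for a classifier that makes no errors. We know of no earlier lower bound of this kind on the classification error.

As $C\to\infty$, the last display tends to the class-size independent rate $B^2/n$ of [14, Corollary 2.1]. This agrees with the convergence of logistic regression to the hard-margin SVM [8]. However, coming within a constant factor of that rate requires $C$ to be polynomially large in $K$, and such a weak prior amplifies $\nu$. The following theorem, proved in Appendix E, gives the best compromise.

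**Theorem 3.3** *Let $K\ge2$, $100\le B\le\sqrt n$, $1/n\le\nu\le1$ and $\gamma\ge0$. Put*

$$\Lambda_*=\gamma+\ln\frac K\nu,\qquad C_*=\frac{\epsilon\Lambda_*}\nu,\qquad\rho=\max\left\{\nu,\ \frac{\epsilon\Lambda_*}{\gamma+\ln(1+C_*)}\right\}.$$

*Then $\mathbf E_S\,\ell_D(\hat{\mathbf w}_{C_*})\le18\rho$ for every $D\in\mathcal D(K,B,\nu)$. Conversely, there is a softmax regression problem $D\in\mathcal D(K,B,\nu)$ such that*

$$\mathbf E_S\inf_{C>0}\ell_D(\hat{\mathbf w}_C)\ge c_0\min\{1,\rho\}.$$

The infimum is inside the expectation. The lower bound therefore applies to every rule for choosing $C$, including rules that know both the sample and the distribution.

**Corollary 3.1** *Let $K\ge2$, $100\le B\le\sqrt n$, $\gamma=0$ and $\nu=\epsilon$. With the best choice of $C$, the worst-case expected error is within absolute constant factors of*

$$\min\left\{1,\ \frac{\epsilon\kappa}{\ln(1+\kappa)}\right\}.$$

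*Proof.* In Theorem 3.3 we have $\Lambda_*=C_*=\kappa$, and $\kappa\ge\ln(1+\kappa)$. $\square$

On these problems the bound (3) equals $3\epsilon$. The corollary is of interest even for two classes. With $K=2$ and $B=100$, optimally regularized logistic regression has worst-case error of order $\ln n/(n\ln\ln n)$, while the SVM with $C=1$ has error $O(1/n)$.

Finally, we can say how large the margin parameter introduced in [14] has to be.

**Corollary 3.2** *If $\epsilon\le1$ and $\gamma=C\ge\kappa$, then $\mathbf E_S\,\ell_D(\hat{\mathbf w}_C)\le6\nu+18\epsilon$ for every $D\in\mathcal D(K,B,\nu)$. Conversely, consider any sequence of parameters with $B\ge100$ and $\nu=\epsilon\to0$. If some rule for choosing $C$ has worst-case expected error $O(\epsilon)$, then $\gamma=\Omega(\kappa)$.*

*Proof.* In the first case $\tau=C=\gamma$ and $\Lambda\le\gamma+\kappa+\ln(1+\gamma)\le3\gamma$, so Theorem 3.1 gives the bound. In the second case $\kappa\to\infty$, and Theorem 3.3 has

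$$\frac\rho\epsilon\ge\frac{\gamma+\kappa}{\gamma+\ln(1+\gamma+\kappa)}.$$

Along any subsequence with $\gamma/\kappa\to0$, it follows that $\min\{1,\rho\}/\epsilon\to\infty$. $\square$

In particular, the choice $\gamma=C=\ln(Kn)$ matches (3) up to a constant for all $1\le B\le\sqrt n$ and all $\nu$, without knowledge of either.

## 4 Conclusion

We examined whether class-size independent oracle inequalities lead to class-size independent classification error. For a fixed regular loss of the form (2) they do not, once a small hinge risk is allowed. For maximum entropy we found the worst-case error up to constants. The class size acts through the ratio between the margins given to frequent and to rare examples. Tuning the prior reduces this ratio but amplifies outliers, while a margin parameter of order $\ln(K/\epsilon)$ makes it bounded. Zhang's margin parameter is therefore necessary for the rate (3). Our lower bounds are worst-case statements about formulation (1), which has no unpenalized intercept, and we have not optimized their constants.

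## A Two general lemmas

The first lemma is the differentiable case of [14, Lemma A.1].

**Lemma A.1** *Let $L_1,\dots,L_N$ be differentiable convex functions on $H$. Let $\mathbf w$ minimize $C\sum_jL_j+\frac12\|\cdot\|^2$, and let $\mathbf w^i$ minimize the same objective with $L_i$ removed. Then $\mathbf w=-C\sum_j\nabla L_j(\mathbf w)$ and $\|\mathbf w-\mathbf w^i\|\le C\|\nabla L_i(\mathbf w)\|$.*

*Proof.* The identity is the first-order condition. The objective without $L_i$ is $1$-strongly convex. Its gradient is $0$ at $\mathbf w^i$ and $-C\nabla L_i(\mathbf w)$ at $\mathbf w$, which gives the inequality. $\square$

For the loss (4) and a wrong candidate $c$ of example $i$, write $\Delta_{ic}=\mathbf f_{X_i,Y_i}-\mathbf f_{X_i,c}$ and $z_{ic}=\mathbf w\cdot\Delta_{ic}$. Put $\Sigma_i=\sum_ce^{\gamma-z_{ic}}$, where the sum runs over the wrong candidates. The first-order condition becomes

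$$\mathbf w=\sum_{i,c}\alpha_{ic}\Delta_{ic},\qquad\alpha_{ic}=\frac{Ce^{\gamma-z_{ic}}}{1+\Sigma_i}\le Ce^{\gamma-z_{ic}},\qquad\alpha_i:=\sum_c\alpha_{ic}=\frac C{1+1/\Sigma_i}\le C.\tag{6}$$

**Lemma A.2** *Let $\sigma>0$, $\mu\ge0$, $t\ge0$, and $T=\min\{\sigma,\mu+\ln(1+\sigma)\}$.*

*(i) If $t(1+e^{t-\mu})\ge\sigma$, then $2t\ge\ln(1+\sigma)$ and $3t\ge T$.*

*(ii) If $t\le\sigma$ and $t\le\sigma e^{\mu-t}$, then $t\le T$.*

*Proof.* (i) We have $\sigma\le t(1+e^t)\le(e^t-1)(e^t+1)=e^{2t}-1$, which is the first claim. If $t\le\mu$, the hypothesis gives $2t\ge\sigma$. Otherwise the first claim gives $3t\ge\mu+\ln(1+\sigma)$.

(ii) The claim is clear if $t\le\mu$. If $t>\mu$, then $e^{t-\mu}-1\le(t-\mu)e^{t-\mu}\le te^{t-\mu}\le\sigma$. $\square$

## B Proof of Theorem 2.1

We describe an example by the vectors $\Delta=\mathbf f_{x,y}-\mathbf f_{x,c}$ of its wrong candidates, taking $\mathbf f_{x,y}=0$. In both constructions below, an example is an *outlier* with probability $\nu/2$ and *ordinary* otherwise. Let $n_1$ and $m$ be the numbers of outliers and ordinary examples in the sample. Then $\Pr(n_1=0)\le e^{-n\nu/2}$.

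The function $F_k(z)=\psi(k\phi(z))$ is convex and nonincreasing. Put

$$d_k=-F_k'(0)=k\,\psi'(k\phi(0))\,|\phi'(0)|>0 .$$

**Case 1: the sequence $d_k$ is unbounded.** Choose $k$ with $d_k>nd_1$, and let $H=\mathbb R$. An ordinary example has one wrong candidate, with $\Delta=1$. An outlier has $k$ wrong candidates, each with $\Delta=-1$. The vector $\mathbf u=1$ has hinge risk $\nu$.

If $n_1\ge1$, the objective has derivative $C(n_1d_k-md_1)>0$ at $0$. Hence $\hat{\mathbf w}_C<0$ for all $C$, and every ordinary example is misclassified.

**Case 2: $d_k\le\bar d$ for all $k$.** We first derive two properties of the loss.

First, $\phi$ is positive everywhere. If $\phi(z)=0$, then $z>0$, and convexity gives $\psi(0)=F_k(z)\ge\psi(k\phi(0))-\bar dz$ for all $k$. So $\psi$ is bounded above. This is impossible, because $F_1$ is convex with $F_1'(0)<0$.

Second, there is a $t_0>0$ such that

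$$\psi'(t)\,|\phi'(0)|\le2\bar d\,\phi(0)/t\qquad\text{for all }t\ge t_0.\tag{7}$$

To see this, let $k=\lceil t/\phi(0)\rceil$. Since $\phi'(0)<0$, for large $t$ there is a $z_t\ge0$ with $k\phi(z_t)=t$, and $z_t\to0$ as $t\to\infty$. Convexity of $F_k$ gives $k\psi'(t)|\phi'(z_t)|\le d_k\le\bar d$. Now (7) follows from $k\ge t/\phi(0)$ and the continuity of $\phi'$. By (7) and the continuity of $\psi$, the number

$$\omega=\sup_{s\ge0}\,[\psi(s+\phi(0))-\psi(s)]$$

is finite.

Put $Z=2\bar d\,\omega n^3/d_1^2$, and choose $k$ so large that

$$k\phi(Z)\ge t_0\qquad\text{and}\qquad\frac{2\bar d\,\phi(0)}{k\phi(Z)}<\frac{d_1}n.\tag{8}$$

Let $\mathbf a,\mathbf b,\mathbf e_1,\dots,\mathbf e_J$ be orthonormal, where $J\ge\max\{2n/\nu,\ n^2e^{n\nu/2}\}$. An ordinary example draws $j$ uniformly from $\{1,\dots,J\}$. It has $k$ wrong candidates with $\Delta=\mathbf a/2$ and one with $\Delta=(\mathbf b+\mathbf e_j)/2$. An outlier has one wrong candidate, with $\Delta=-\mathbf b/2$. All feature distances are at most $1$. The vector $\mathbf u=2(\mathbf a+\mathbf b)$ has norm less than $3$ and hinge risk $\nu$.

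With probability at least $1-2e^{-n\nu/2}$, we have $n_1\ge1$ and the sampled indices $j$ are distinct. Fix such a sample and any $C>0$. Write $\mathbf w=\hat{\mathbf w}_C$, $z_a=\mathbf w\cdot\mathbf a/2$ and $z_b=\mathbf w\cdot\mathbf b/2$. We show that $z_b<0$. This is clear if $m=0$, so let $m\ge1$.

By symmetry and uniqueness of the minimizer, $\zeta=\mathbf w\cdot(\mathbf b+\mathbf e_j)/2$ is the same for all sampled $j$. Consider the convex function $\Phi(s,s')=\psi(k\phi(s)+\phi(s'))$, and let $(\alpha,\beta)=-\nabla\Phi(z_a,\zeta)$. Both components are nonnegative. The first-order conditions are

$$z_a=\frac{Cm\alpha}4,\qquad\zeta=z_b+\frac{C\beta}4,\qquad z_b=\frac C4\big(m\beta-n_1|F_1'(-z_b)|\big).$$

Suppose that $z_b\ge0$. Then $|F_1'(-z_b)|\ge d_1$, so $\beta\ge d_1/n$. Also $\zeta\ge C\beta/4$, and convexity gives

$$C\beta^2/4\le\beta\zeta\le\Phi(z_a,0)-\Phi(z_a,\zeta)\le\omega .$$

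Hence $C\le4\omega n^2/d_1^2$. Since $z_a\ge0$, convexity and (7) give

$$\alpha\le-\partial_1\Phi(0,\zeta)=k\,\psi'\big(k\phi(0)+\phi(\zeta)\big)|\phi'(0)|\le2\bar d .$$

Therefore $z_a\le Z$. Since $\zeta\ge0$, convexity, (7) and (8) now give

$$\beta\le-\partial_2\Phi(z_a,0)=\psi'\big(k\phi(z_a)+\phi(0)\big)|\phi'(0)|\le\frac{2\bar d\,\phi(0)}{k\phi(Z)}<\frac{d_1}n,$$

a contradiction.

So $z_b<0$. For an unsampled index $j$ we have $\mathbf w\cdot\mathbf e_j=0$, and the corresponding ordinary example is misclassified. The error is at least $(1-\nu/2)(1-n/J)\ge1-\nu$. $\square$

## C Proof of Theorem 3.1

Draw $N=n+1$ examples. Let $\mathbf w$ be the solution on all of them, and $\mathbf w^i$ the solution without example $i$. Let $\mathcal E$ be the set of indices $i$ such that $\mathbf w^i\cdot\Delta_{ic}\le0$ for some $c$. By exchangeability,

$$\mathbf E_S\,\ell_D(\hat{\mathbf w}_C)\le\mathbf E|\mathcal E|/N .$$

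We use the notation (6) and put $A=\sum_i\alpha_i$.

We first show that each index in $\mathcal E$ has a large dual weight. Lemma A.1 gives $\|\mathbf w-\mathbf w^i\|\le\alpha_i$. If $i\in\mathcal E$, then $z_{ic}\le\alpha_i$ for some $c$, so $\Sigma_i\ge e^{\gamma-\alpha_i}$. By (6), $\alpha_i(1+e^{\alpha_i-\gamma})\ge C$, and Lemma A.2(i) gives $\alpha_i\ge\tau/3$. Thus

$$|\mathcal E|\le3A/\tau.\tag{9}$$

Next we bound $\|\mathbf w\|$ in terms of $A$. Using (6) and $se^{-s}\le1/e$, we get

$$\alpha_{ic}z_{ic}\le\Lambda\alpha_{ic}+Ce^{\gamma-z_{ic}}\max(z_{ic}-\Lambda,0)\le\Lambda\alpha_{ic}+Ce^{\gamma-\Lambda-1}.$$

By (5), $KCe^{\gamma-\Lambda}\le\epsilon$. Summing over $i$ and $c$ gives

$$\|\mathbf w\|^2=\sum_{i,c}\alpha_{ic}z_{ic}\le\Lambda A+N\epsilon/e .$$

Now let $\xi_i=\xi(\mathbf u,X_i,Y_i)$. Since $\mathbf u\cdot\Delta_{ic}\ge1-\xi_i$ and $\alpha_i\le C$, we have

$$A-C\sum_i\xi_i\le\mathbf u\cdot\mathbf w\le\frac{\Lambda B^2}2+\frac{\|\mathbf w\|^2}{2\Lambda}\le\frac A2+\frac{N\epsilon}2\left(\Lambda+\frac1{e\Lambda}\right)\le\frac A2+N\epsilon\Lambda .$$

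The last step uses $e\Lambda^2\ge e(\ln2)^2>1$. Together with (9), this shows that for every sample

$$\frac{|\mathcal E|}N\le\frac6\tau\left(\frac CN\sum_i\xi_i+\epsilon\Lambda\right).\tag{10}$$

Taking expectations gives the first bound.

For the second bound, Markov's inequality shows that some $\xi_i$ exceeds $1/2$ with probability at most $2N\nu\le4n\nu$. Otherwise $2\mathbf u$ has zero hinge loss on the sample. We then apply (10) to $2\mathbf u$, which replaces $\epsilon$ by $4\epsilon$ and does not increase $\Lambda$. This gives $|\mathcal E|/N\le24\epsilon\Lambda/\tau$. $\square$

## D Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. For the lower bound we define a softmax regression problem $D_r$ for each $r\in(0,1]$. It does not depend on $C$ or $\gamma$.

Let $\mathbf a,\mathbf b,\mathbf e_1,\dots,\mathbf e_J$ be orthonormal, with $J=10n^2$. Put

$$\theta=30/B,\qquad x_0=\theta\,\mathbf a/20,\qquad v=\theta(\mathbf a+\mathbf b).$$

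There are three kinds of example.

- A *rare* example is $(v+\mathbf e_j/2,\ 2)$, with $j$ uniform. Rare examples have total probability $10^{-5}r$.
- An *outlier* is $(v,1)$. It has probability $\nu/8$.
- A *frequent* example is $(x_0,1)$. It has the remaining probability.

Since $B\ge100$, every input has $\|x\|^2\le2\theta^2+1/4\le1/2$, so feature distances are at most $1$. Take $\mathbf u_1=20(\mathbf a-\mathbf b)/\theta$, $\mathbf u_2=\mathbf b/\theta$, and $\mathbf u_c=0$ for $c\ge3$. Then $\|\mathbf u\|^2=801/\theta^2\le B^2$. The hinge loss of $\mathbf u$ is $2$ on outliers and $0$ elsewhere. Hence $D_r\in\mathcal D(K,B,\nu)$.

Let $m$, $n_1$ and $n_0$ be the numbers of rare examples, outliers and frequent examples in the sample.

**Lemma D.1** *Suppose that $n_0\ge n/2$, that $m<n/480$, and that the rare examples in the sample are distinct. If*

$$m<\max\left\{\frac{n\epsilon\Lambda}{5400\,\tau},\ \frac{n_1C}{16\,\tau}\right\},$$

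*then $\hat{\mathbf w}_C$ misclassifies every rare example outside the sample.*

*Proof.* Write $\mathbf w=\hat{\mathbf w}_C$ and $s_c=\mathbf w_c\cdot v$. By (6),

$$\mathbf w_c=\sum_{i:Y_i=c}\alpha_iX_i-\sum_{i:Y_i\ne c}\alpha_{ic}X_i .$$

The scores of an unseen rare example are therefore $s_1,\dots,s_K$. We assume that $s_2\ge s_1$ and derive a contradiction.

All inner products $X_i\cdot v$ are positive. Define

$$P=\sum_{Y_i=1}\alpha_i\,X_i\cdot v,\qquad P_2=\sum_{Y_i=1}\alpha_{i2}\,X_i\cdot v,\qquad R=\sum_{Y_i=2}\alpha_i\,X_i\cdot v,\qquad R_1=\sum_{Y_i=2}\alpha_{i1}\,X_i\cdot v .$$

Then $0\le P_2\le P$ and $0\le R_1\le R$. The scores are $s_1=P-R_1$, $s_2=R-P_2$, and $s_c\le0$ for $c\ge3$. The assumption $s_2\ge s_1$ gives

$$P\le2R,\qquad s_2\ge\frac{s_1+s_2}2\ge\frac{R-R_1}2.\tag{11}$$

Put $t=R/4$. A rare example has $X_i\cdot v=2\theta^2$, so

$$t=\frac{\theta^2}2\sum_{Y_i=2}\alpha_i.\tag{12}$$

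*Step 1: the rare examples have large total weight.* Every training input satisfies $0\le X_i\cdot x_0\le X_i\cdot v/20$. For each $c\ne1$ it follows that

$$(\mathbf w_1-\mathbf w_c)\cdot x_0\le(2P+R)/20\le t .$$

Let $\mu=\gamma+\ln(K-1)$. By (6), each frequent example has $\alpha_i\ge C/(1+e^{t-\mu})$. Since $x_0\cdot v=\theta^2/20$, $n_0\ge n/2$ and $P\le8t$, we obtain

$$t\,(1+e^{t-\mu})\ge\frac{\theta^2nC}{320}\ge\frac C\epsilon.\tag{13}$$

If $t\le\gamma+\ln K$, then $e^{t-\mu}\le2$, and by (12) the left side of (13) is at most $3\theta^2mC/2$. This would force $m\ge n/480$. Hence $t>\gamma+\ln K$, and in particular $m\ge1$. Lemma A.2(i) and (13) also give $2t\ge\ln(1+C/\epsilon)$. We conclude that

$$t>\ln K\qquad\text{and}\qquad3t\ge\Lambda.\tag{14}$$

An outlier has margin $s_1-s_2\le0$ against class $2$, so its weight is at least $C/2$. Therefore

$$8t\ge P\ge\theta^2n_1C.\tag{15}$$

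*Step 2: each rare example has small weight.* By symmetry and uniqueness of the minimizer, all rare training examples have the same weights $\alpha_{ic}=\beta_c$ and $\alpha_i=\beta$. The margin of such an example against class $c\ne2$ is $s_2-s_c+(\beta+\beta_c)/4$. By (6),

$$\beta_c\le Ce^{\gamma-\beta/4}\,e^{s_c-s_2}.$$

If $\beta_1\ge\beta/2$, then $s_1\le s_2$ gives $\beta/2\le Ce^{\gamma-\beta/4}$. If $\beta_1<\beta/2$, then $R_1<R/2$, so $s_2\ge t>\ln K$ by (11) and (14). Since $s_c\le0$ for $c\ge3$, we again get

$$\beta/2\le\sum_{c\ge3}\beta_c\le Ce^{\gamma-\beta/4}.$$

As $\beta\le C$, Lemma A.2(ii) applies to $\beta/4$ and gives $\beta\le4\tau$. By (12), $t\le2\theta^2m\tau$.

Combining this with (14) and (15) gives

$$m\ge\frac\Lambda{6\theta^2\tau}=\frac{n\epsilon\Lambda}{5400\,\tau}\qquad\text{and}\qquad m\ge\frac{n_1C}{16\,\tau}.$$

This contradicts the hypothesis. $\square$

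It remains to estimate probabilities. Let $G$ be the event that $m<10^{-4}rn$ and the rare examples are distinct. Given $n_1$, the mean of $m$ is at most $2\cdot10^{-5}rn$, and a repeated rare example has probability at most $n^2/(2J)$. Markov's inequality gives $\Pr(G\mid n_1)\ge1-\frac15-\frac1{20}=\frac34$.

Define the events

$$E_0=\{n_1\le n/4\},\qquad E_1=\{\max(1,n\nu/64)\le n_1\le n/4\}.$$

Markov's inequality gives $\Pr(E_0)\ge1/2$. We also have $\Pr(E_1)\ge c_1\min(1,n\nu)$ for an absolute constant $c_1>0$. Indeed, if $n\nu\ge64$, Chebyshev's inequality places $n_1$ in $[n\nu/16,\,3n\nu/16]$ with probability at least $1/2$. If $n\nu<64$, then $E_1$ contains the event $n_1=1$, which has probability $(n\nu/8)(1-\nu/8)^{n-1}\ge e^{-16}n\nu/8$.

On $G\cap E_0$ the first three hypotheses of Lemma D.1 hold. The unseen rare examples have probability at least $c_2r$, where $c_2=10^{-5}/2$. Put $\nu'=\max(\nu,1/n)$, and note that $n\nu'\le64n_1$ on $E_1$. The lemma gives

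$$\text{on }G\cap E_0:\quad\ell_{D_r}(\hat{\mathbf w}_C)\ge c_2r\quad\text{for all }C\text{ with }\epsilon\Lambda/\tau\ge r,\tag{16}$$

$$\text{on }G\cap E_1:\quad\ell_{D_r}(\hat{\mathbf w}_C)\ge c_2r\quad\text{for all }C\text{ with }\max(\epsilon\Lambda,\,C\nu')/\tau\ge r.\tag{17}$$

Taking $r=\min(1,\epsilon\Lambda/\tau)$ in (16) gives an expected error of at least a constant times $\min(1,\epsilon\Lambda/\tau)$. Taking $r=\min(1,C\nu'/\tau)$ in (17) gives at least a constant times

$$\min(1,n\nu)\,\min(1,C\nu'/\tau)=\min\{1,\ \nu\min(n,C/\tau)\}.$$

The larger of these two quantities is at least $\mathcal R/2$. $\square$

## E Proof of Theorem 3.3

We regard $\tau$ and $\Lambda$ as functions of $C$. By definition,

$$\rho=\frac{\epsilon\Lambda_*}{\tau(C_*)}=\frac{C_*\nu}{\tau(C_*)},\qquad\Lambda(C_*)=\Lambda_*+\ln(\nu+\Lambda_*).$$

Since $\nu\le1$ and $\Lambda_*\ge\ln2$, we have $\Lambda_*-1\le\Lambda(C_*)\le2\Lambda_*$. Theorem 3.1 then gives the upper bound $18\rho$.

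For the lower bound, we show that

$$\frac{\max\{\epsilon\Lambda(C),\,C\nu\}}{\tau(C)}\ge\frac\rho3\qquad\text{for all }C>0.\tag{18}$$

The function $\tau$ is concave and $\tau(0)=0$, so $C/\tau(C)$ is nondecreasing. This proves (18) for $C\ge C_*$.

For $C\le C_*$ we use the fact that $(\Lambda+1)/\tau$ is nonincreasing. To check this, note that $\Lambda\ge\tau$, because $\epsilon\le1$. The logarithmic derivative of $\Lambda+1$ is therefore

$$\frac1{(\epsilon+C)(\Lambda+1)}\le\frac1{C(1+\tau)}.$$

Except at one point at most, the logarithmic derivative of the continuous function $\tau$ is either $1/C$ or $1/((1+C)\tau)$. Both are at least $1/(C(1+\tau))$, because $\tau\le C$. This proves the monotonicity. Since $\Lambda\ge\ln2$ implies $\Lambda\ge(\Lambda+1)/3$, we get for $C\le C_*$

$$\frac{\epsilon\Lambda(C)}{\tau(C)}\ge\frac{\epsilon\,(\Lambda(C_*)+1)}{3\,\tau(C_*)}\ge\frac\rho3 .$$

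This proves (18).

Now take $D=D_r$ with $r=\min(1,\rho/3)$. Since $n\nu\ge1$, the event $G\cap E_1$ has probability at least $3c_1/4$. On this event, (17) and (18) give $\ell_D(\hat{\mathbf w}_C)\ge c_2r$ simultaneously for all $C>0$. $\square$

## References

[1] S. Chen and R. Rosenfeld. A survey of smoothing techniques for ME models. *IEEE Trans. Speech and Audio Processing*, 8:37–50, 2000.

[2] M. Collins. Parameter estimation for statistical parsing models: Theory and practice of distribution-free methods. In *IWPT*, 2001.

[3] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

[4] Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[5] T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

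[6] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[7] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Information Theory*, 65:2995–3021, 2019.

[8] S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *Advances in Neural Information Processing Systems 16*, 2003.

[9] M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. In *Advances in Neural Information Processing Systems 36*, 2023.

[10] M. Schliserman and T. Koren. Multiclass loss geometry matters for generalization of gradient descent in separable classification. arXiv:2505.22359, 2025.

[11] O. Shamir. Gradient methods never overfit on separable data. *Journal of Machine Learning Research*, 22(85), 2021.

[12] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems 23*, 2010.

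[13] J. Weston and C. Watkins. Multi-class support vector machines. Technical Report CSD-TR-98-04, Royal Holloway, 1998.

[14] T. Zhang. Class-size independent generalization analysis of some discriminative multi-category classification methods. In *Advances in Neural Information Processing Systems 17*, 2004.
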